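# Minimum-Energy Consensus in Leader-Follower Networks: Learning the Mean-Field through the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of one leader and $n$ followers is considered, where the followers have stable linear dynamics, the noises are Gaussian, and the agents are coupled through the average state of the followers. Each follower observes only itself and the leader, and the initial states are bounded but otherwise arbitrary. We ask how much control energy is needed, over all measurable strategies and all horizons, for each follower to learn the initial average to accuracy $\delta$. Let $\delta\to0$ with $n\delta^2\to\infty$, and then let the error probability of each follower tend to zero. In a leaderless network, the minimum energy is $8d\kappa^{-1}\log(1/\delta)$ to first order, where $d$ is the state dimension and $\kappa$ is the peak signal-to-noise gain of the coupling. This is exactly four times the Shannon limit. It is approached by nonlinear strategies that use no communication link, whereas affine strategies need energy of order $\delta^{-2}$. If the leader senses the average with $r$ times the precision of a follower, the constant $8$ becomes $2+2/r$ for $r\ge1$, and linear strategies suffice. For $0<r<1$, the constant is determined within a factor of $4/3$. For accuracy $n^{-\alpha}$ with $1/2<\alpha\le1$, the energy grows at least polynomially in $n$.

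## I. INTRODUCTION

Networks of vehicles or sensors are often required to agree on the average of their initial states. Agreement consumes communication and control energy, and it is natural to ask how far the second resource can replace the first.

Baharloo, Arabneydi and Aghdam [1] study a linear quadratic leader-follower network whose only links run from the leader to the followers. Their strategy is within $\mathcal O(1/n)$ of the centralized optimum, and in the leaderless case it steers the followers to their initial mean with no link at all. However, the followers must be given that mean, or the expectation of their i.i.d. initial states, in advance. The decentralized strategies of [2], [3] also start from a known mean. If it is unknown, the followers can only learn it through their physical coupling. Each of them then has an influence of order $1/n$ on the common signal and senses that signal in its own noise, and none of them knows the number to be conveyed.

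Signaling through a plant is the source of difficulty in Witsenhausen's counterexample [4], whose optimal cost is characterized within a constant factor in [5]. Two-agent problems of computing or coordinating through a shared plant are studied in [6], [7]. For networks with links, [8], [9] give cut-set bounds on computation time, and [10] gives scaling laws for the energy of wireless consensus. Learning from private and public noisy observations of an average action appears in economics [11]. For a transmitter that knows the message, linear feedback coding is optimal with one receiver [12], but its rate vanishes as the number of identical receivers grows [13].

This paper determines the energy needed to learn the initial mean in the model of [1], for stable time-invariant dynamics, Gaussian noise, small error probability and accuracy $n^{-1/2}\ll\delta\ll1$. The answer is exact to first order for leaderless networks, and for networks whose leader senses the mean-field with $r\ge1$ times the precision of a follower. For $0<r<1$ our bounds do not meet, but differ by a factor of at most $4/3$. To our knowledge, even the logarithmic order of the energy was not known for this model.

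Section II formulates the problem and summarizes the contributions. Section III contains the proofs and the main theorems. Section IV gives two examples, and Section V concludes.

## II. PROBLEM FORMULATION

### A. Notation

Write $\mathbb N_k=\{1,\dots,k\}$, $x_{a:b}=(x_a,\dots,x_b)$, $|x|_R^2=x^\top Rx$, $\jmath=\sqrt{-1}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. On $\mathbb T$, $|\cdot|$ is the distance to zero. A bar denotes an average over the followers, and logarithms are natural. A *standard complex noise* has independent standard normal real and imaginary parts. Mutual information, relative entropy and total variation distance are denoted by $I$, $\mathrm{KL}$ and $\mathrm{TV}$. Constants $C$ may change from line to line, but do not depend on $n$, $\delta$, the horizon or the initial states.

The following standard facts are used (see [9], [18]).

- **(F1)** $I(X;Z)=\mathbb E\,\mathrm{KL}(\mathsf P_{Z|X}\|\mathsf Q)-\mathrm{KL}(\mathsf P_Z\|\mathsf Q)$ for any law $\mathsf Q$ that makes the first term finite.
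- **(F2)** If an event has probability at least $1-\varepsilon$ under the law of $(X,Z)$, and at most $q\le1$ under the product of the marginals, then $I(X;Z)\ge(1-\varepsilon)\log(1/q)-\log2$.
- **(F3)** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$.
- **(F4)** Let $X_1,\dots,X_n$ be complex, bounded by $M$, and i.i.d. under $\mathsf Q$. Then, for any $\mathsf P$,
$$n\,\mathbb E_{\mathsf P}|\bar X-\mathbb E_{\mathsf Q}X_1|^2\le8M^2\big(\mathrm{KL}(\mathsf P\|\mathsf Q)+\log3\big).$$

For (F4), Hoeffding's inequality gives $\mathbb E_{\mathsf Q}e^{nS^2/(4M^2)}\le3$ when $S$ is the real or imaginary part of the deviation, and the variational formula for relative entropy applies.

### B. Dynamics

As in [1], the state $x^0_t\in\mathbb R^d$ of the leader and the states $x^i_t\in\mathbb R^d$ of the followers $i\in\mathbb N_n$ satisfy
$$
\begin{aligned}
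x^0_{t+1}&=A^0x^0_t+B^0u^0_t+D^0\bar x_t+w^0_t,\\
x^i_{t+1}&=Ax^i_t+Bu^i_t+D\bar x_t+Ex^0_t+w^i_t .
\end{aligned}\tag{1}
$$
The noises are independent across agents and time, with $w^0_t\sim\mathcal N(0,W^0)$ and $w^i_t\sim\mathcal N(0,W)$, where $W^0$ and $W$ are positive definite. The state $x^0_1$ is a known constant. The vector $\mathbf x=(x^1_1,\dots,x^n_1)$ is an arbitrary point of $[-1,1]^{dn}$.

The network is *leaderless* if $D^0=0$ and $E=0$. The state $x^0$ is then only a source of shared randomness, which our strategies will not use.

### C. Information structure

A strategy $\mathbf g$ consists of a horizon $T$ and measurable maps
$$
u^0_t=g^0_t(x^0_{1:t}),\qquad u^i_t=g^i_t(x^i_{1:t},x^0_{1:t}),\qquad \hat x^i=g^i_{T+1}(x^i_{1:T+1},x^0_{1:T+1}),
$$
for $t\in\mathbb N_T$ and $i\in\mathbb N_n$. It is *affine* if all these maps are affine. For positive definite $R^0$ and $R$, its energy is
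$$
J(\mathbf g,\mathbf x)=\mathbb E\sum_{t=1}^T\Big(|u^0_t|^2_{R^0}+\frac1n\sum_{i=1}^n|u^i_t|_R^2\Big).
$$
Fix $\varepsilon\in(0,1/2)$. The strategy *reaches $\delta$-consensus* if
$$
\mathbb P\big(|\hat x^i-\bar x_1|_\infty>\delta\big)\le\varepsilon\quad\text{for every } i\in\mathbb N_n\text{ and every }\mathbf x. \tag{2}
$$

**Problem 1.** Find $\mathcal E(n,\delta,\varepsilon):=\inf_{\mathbf g}\sup_{\mathbf x}J(\mathbf g,\mathbf x)$, where the infimum is over the strategies that reach $\delta$-consensus.

**Remark 1.** The noise keeps the physical states apart, so agreement is required on the set-point $\hat x^i$. This is the reference value that the leaderless corollary of [1] takes as given. The cost $J$ is the control part of the cost in [1].

### D. Main challenges and contributions

The first challenge is a lower bound for arbitrary nonlinear strategies over unlimited time. We follow the cut-set method of [8], [9], with an added step in which a group of followers subtracts a multiple of its own actions from the signal it senses. Groups of different sizes give the two exact constants.

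The second challenge is that no follower can encode the mean. We construct a code that the population generates as it goes: each symbol is the average of the followers' rescaled predictions of that symbol. Using the lowest frequency that is less than half predictable turns out to meet the lower bound.

Several ingredients are borrowed. The linear strategy is a distributed form of Schalkwijk–Kailath coding [12]. Encoding a number by phases at growing frequencies is a classical analog code [15]. Lemma 5 uses the low signal-to-noise expansion of mutual information [16] and the posterior-sampling identity known from spin glasses [19]. Lemma 6 uses the relative entropy method for mean-field limits [17].

## III. MAIN RESULTS

Define $L:=\log(1/\delta)$, $F:=A+D$, $G:=D^\top W^{-1}D$ and
$$
\kappa:=\max_{\vartheta\in\mathbb T}\big\|W^{-1/2}D(e^{\jmath\vartheta}I_d-F)^{-1}BR^{-1/2}\big\|^2 .
$$
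The following assumptions hold throughout this section.

**Assumption 1.** The matrices of the model do not depend on $n$, the matrices $A$ and $F$ are Schur stable, and $\kappa>0$.

**Assumption 2.** $(D^0)^\top(W^0)^{-1}D^0=rG$ for some $r\ge0$.

Assumption 2 holds with $r=0$ for every leaderless network, and it follows from Assumption 1 when $d=1$. By Parseval's identity, $\kappa$ is the supremum of $\sum_t|q_t|_G^2/\sum_t|p_t|_R^2$ over the trajectories of $q_{t+1}=Fq_t+Bp_t$ with $q_1=0$.

We first remove what all agents know. Let $z_1=0$, $z_{t+1}=Fz_t+Ex^0_t$ and $m_t:=\bar x_t-z_t$. Then
$$
m_1=\bar x_1,\qquad m_{t+1}=Fm_t+B\bar u_t+\bar w_t. \tag{3}
$$
Define also
$$
\begin{aligned}
y^i_t&:=x^i_{t+1}-Ax^i_t-Bu^i_t-Ex^0_t-Dz_t=Dm_t+w^i_t,\\
y^0_t&:=x^0_{t+1}-A^0x^0_t-B^0u^0_t-D^0z_t=D^0m_t+w^0_t .
\end{aligned}\tag{4}
$$
By induction on $t$, the information of the leader at time $t$ is equivalent to $y^0_{1:t-1}$, and that of follower $i$ to $(x^i_1,y^i_{1:t-1},y^0_{1:t-1})$. This change of variables preserves affine strategies.

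### A. A lower bound for all strategies

**Lemma 1.** Let $\mathbf x$ be random, finitely valued and independent of the noises. Let $\mathcal C$ be a set of $k\ge1$ followers, let $\xi=(x^j_1)_{j\in\mathcal C}$, and let $\gamma\in\mathbb R$. Define
$$
\tilde m_1=\frac1n\sum_{j\notin\mathcal C}x^j_1,\qquad
\tilde m_{t+1}=\Big(F-\frac knD\Big)\tilde m_t+B\Big(\bar u_t-\frac\gamma k\sum_{j\in\mathcal C}u^j_t\Big).
$$
Then, for every strategy and every $i\in\mathcal C$,
$$
I(\mathbf x;\hat x^i\mid\xi)\le\frac{k+r}2\sum_{t=1}^T\mathbb E|\tilde m_t|_G^2 .
$$

*Proof.* Let $\eta_t=\frac1n\sum_{j\notin\mathcal C}w^j_t$ and $Z_t=((y^j_t)_{j\in\mathcal C},y^0_t,\eta_t)$. By (4),
$$
\bar w_t=\eta_t+\frac1n\sum_{j\in\mathcal C}(y^j_t-Dm_t).
$$
Hence $\hat m_t:=m_t-\tilde m_t$ satisfies
$$
\hat m_{t+1}=\Big(F-\frac knD\Big)\hat m_t+\frac\gamma kB\sum_{j\in\mathcal C}u^j_t+\eta_t+\frac1n\sum_{j\in\mathcal C}y^j_t ,
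$$
and is a function of $(\xi,Z_{1:t-1})$.

Given $\mathbf x$ and all noises before time $t$, the blocks of $Z_t$ are independent and Gaussian, with means $Dm_t,\dots,Dm_t,D^0m_t,0$. Apply (F1) conditionally on $(\xi,Z_{1:t-1})$, taking for $\mathsf Q$ the same Gaussian law with $\hat m_t$ in place of $m_t$. By Assumption 2,
$$
I(\mathbf x;Z_t\mid\xi,Z_{1:t-1})\le\tfrac12(k+r)\,\mathbb E|\tilde m_t|_G^2 .
$$
Sum over $t$ and note that $\hat x^i$ is a function of $(\xi,Z_{1:T})$. ∎

Define
$$
\underline\Lambda(r):=\begin{cases}8/(1+r),&0\le r\le1,\\ 2+2/r,&r\ge1,\end{cases}
\qquad \overline\Lambda(r):=\min\{8,\ 2+2/r\},
$$
with $\overline\Lambda(0)=8$.

**Lemma 2.** If $\delta\to0$ and $n\delta\ge1$, then $\liminf\kappa\,\mathcal E(n,\delta,\varepsilon)/(dL)\ge(1-\varepsilon)\underline\Lambda(r)$.

*Proof.* Independently for each coordinate, draw $p$ uniformly from $[0,1]$, and give the followers i.i.d. values equal to $1$ with probability $p$ and $-1$ otherwise. Then $\bar x_1$ is uniform on a grid of $(n+1)^d$ points with spacing $2/n$. A cube of side $2\delta$ has probability at most
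$$
\Big(\frac{n\delta+1}{n+1}\Big)^d\le(2\delta)^d .
$$
Take any sequence of strategies satisfying (2), and fix $k\in\mathbb N$ and $\gamma\in\mathbb R$. The entropy of $\xi$ is at most $kd\log2$, so (F2) gives, for every $\mathcal C$ of size $k$ and every $i\in\mathcal C$,
$$
I(\mathbf x;\hat x^i\mid\xi)\ge(1-\varepsilon)dL-\mathcal O(1). \tag{5}
$$

Under this prior, split the energy of the followers into
$$
J_1=\sum_t\mathbb E|\bar u_t|_R^2,\qquad J_2=\sum_t\frac1n\sum_i\mathbb E|u^i_t-\bar u_t|_R^2 .
$$
If $\mathcal C$ is a uniformly random set of size $k$, then $\frac1k\sum_{j\in\mathcal C}u^j_t$ is a sample mean taken without replacement. Its mean is $\bar u_t$, and its variance is at most $1/k$ times the population variance. Hence some $\mathcal C$ satisfies
$$
\sum_t\mathbb E\Big|\bar u_t-\frac\gamma k\sum_{j\in\mathcal C}u^j_t\Big|_R^2\le(1-\gamma)^2J_1+\frac{\gamma^2}kJ_2 .
$$
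Since $F-\frac knD\to F$, Minkowski's inequality gives, uniformly in $T$,
$$
\Big(\sum_t\mathbb E|\tilde m_t|_G^2\Big)^{1/2}\le C+\Big[(\kappa+o(1))\Big((1-\gamma)^2J_1+\frac{\gamma^2}kJ_2\Big)\Big]^{1/2}. \tag{6}
$$

It suffices to consider subsequences along which $\kappa J_l/((1-\varepsilon)dL)$ has a finite limit $j_l$ for $l=1,2$. Lemma 1, (5) and (6) yield
$$
2\le(k+r)\Big((1-\gamma)^2j_1+\frac{\gamma^2}kj_2\Big)\quad\text{for all }k\in\mathbb N,\ \gamma\in\mathbb R. \tag{7}
$$
Taking $k=1$ and $\gamma=1/2$ gives $j_1+j_2\ge8/(1+r)$.

Now let $r\ge1$. Taking $\gamma=1$ and $k\to\infty$ gives $j_2\ge2$. Taking $k=1$ and $\gamma=1/(1+r)$ gives $r^2j_1+j_2\ge2(1+r)$. Adding $r^2-1$ times the former inequality to the latter gives $j_1+j_2\ge2+2/r$. ∎

**Remark 2.** A transmitter that knew $\bar x_1$ and chose $\bar u_t$ would need energy $2/\kappa$ per nat, which is the Shannon limit [14]. The factor of four at $r=0$ comes from the identity
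$$
\frac1n\sum_i\Big|\bar u-\frac{u^i}2\Big|_R^2=\frac1{4n}\sum_i|u^i|_R^2 .
$$
Half of a follower's own action already predicts the average action so well that at most a quarter of the energy carries new information.

### B. Signaling through the dynamics

**Lemma 3.** For every $\kappa'\in(0,\kappa)$, there is a finite trajectory $q_{l+1}=Fq_l+Bp_l$, $l\in\mathbb N_N$, such that
$$
q_1=q_{N+1}=0,\qquad\sum_l|q_l|_G^2=1,\qquad\sum_l|p_l|_R^2\le1/\kappa'.
$$

*Proof.* Choose a finitely supported input whose energy gain exceeds $\kappa'$, and append a long run of zeros. The final state is then arbitrarily small and lies in the reachable subspace of $(F,B)$. It can therefore be driven to zero in $d$ steps with arbitrarily small energy. Normalize the resulting trajectory. ∎

All strategies below have $u^0_t=0$ and begin with an idle period. Let $\nu_1=\bar x_1$ and $\nu_{t+1}=F\nu_t+\bar w_t$. An idle period of $\mathcal O(\log n)$ steps ensures that, at all later times,
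$$
\mathbb E|\nu_t|^2\le C/n. \tag{8}
$$

The remaining time is divided into *slots* of length $N$. In the slot $t+1,\dots,t+N$, follower $i$ *sends* a real symbol $c^i$, chosen before the slot, by applying $u^i_{t+l}=c^ip_l$. This takes energy at most $(c^i)^2/\kappa'$. Since every pulse returns to zero,
$$
m_{t+l}=\bar c\,q_l+\nu_{t+l}. \tag{9}
$$
At the end of the slot, follower $i$ *receives*
$$
Y^i:=\sum_lq_l^\top D^\top W^{-1}y^i_{t+l}=\bar c+\chi+V^i,
$$
where $\chi=\sum_lq_l^\top G\nu_{t+l}$ satisfies $\mathbb E\chi^2\le C/n$. If $r>0$, every follower can also compute
$$
Y^0:=\frac1r\sum_lq_l^\top(D^0)^\top(W^0)^{-1}y^0_{t+l}=\bar c+\chi+V^0 .
$$
The noises $V^i\sim\mathcal N(0,1)$ and $V^0\sim\mathcal N(0,1/r)$ are independent across agents and slots.

The $d$ coordinates of $\bar x_1$ are treated one after another. Below, $\theta^i\in[-1,1]$ is one coordinate of $x^i_1$, and $\theta$ is the average of the $\theta^i$.

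**Lemma 4.** Let $r>0$ and $\beta>1$. If $\delta\to0$ and $n\delta^2\to\infty$, a linear strategy eventually reaches $\delta$-consensus with energy at most
$$
\frac d{\kappa'}\Big(1+\frac1r\Big)\frac{\beta^2-1}{\log\beta}\,L+\mathcal O(1).
$$
All followers produce the same estimate.

*Proof.* Let $\lambda=1-\beta^{-2}$, $v^i_0=\theta^i$ and $v^0_0=0$. In slot $s=0,1,\dots$, follower $i$ sends $c^i_s=\beta^s(v^i_s-v^0_s)$ and updates
$$
v^i_{s+1}=v^i_s+\lambda\beta^{-s}(Y^i_s-c^i_s),\qquad v^0_{s+1}=v^0_s+\lambda\beta^{-s}Y^0_s .
$$
Then $c^i_{s+1}=\beta^{-1}c^i_s+\beta\lambda(V^i_s-V^0_s)$, so that
$$
\mathbb E(c^i_s)^2\le\beta^{-2s}+(\beta^2-1)(1+1/r). \tag{10}
$$
Moreover, $\bar v_0=\theta$ and $\bar v_{s+1}=\bar v_s+\lambda\beta^{-s}(\chi_s+\bar V_s)$. Thus $\mathbb E(\bar v_s-\theta)^2\le C/n$ for all $s$, by Minkowski's inequality. Since $v^0_s=\bar v_s-\beta^{-s}\bar c_s$,
$$
\mathbb E(v^0_s-\theta)^2\le C(1/n+\beta^{-2s}).
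$$
By Chebyshev's inequality, after $s=L/\log\beta+\mathcal O(1)$ slots, $v^0_s$ is within $\delta$ of $\theta$ with probability at least $1-\varepsilon/d$. Summing (10) gives the energy bound. ∎

### C. A strategy that needs no feedback from the leader

In this subsection, symbols are complex, and a slot means two of the previous slots, used for the real and imaginary parts. The first lemma constructs the code for an ideal infinite population.

**Lemma 5.** For every $\Lambda>8$, there are constants $b$ and $C$ such that, for every sufficiently large integer $K$, the following objects exist:

- an integer $\ell\le C\log K$;
- amplitudes $a_s>0$ and frequencies $\omega_s\in\mathbb N$, $s\in\mathbb N_{\ell+1}$, with $(a_1,\omega_1)=(b,1)$ and $(a_{\ell+1},\omega_{\ell+1})=(\sqrt2,K)$;
- maps $f_s:\mathbb C^{s-1}\to\mathbb C$, $2\le s\le\ell+1$, with $|f_s|\le3$, and a map $\hat\phi:\mathbb C^\ell\to\mathbb T$.

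For every $\phi\in\mathbb T$, if $Y_s=a_se^{\jmath\omega_s\phi}+V_s$ with independent standard complex noises $V_s$, then

1. $\mathbb Ef_s(Y_{1:s-1})=a_se^{\jmath\omega_s\phi}$;
2. $\sum_{s=2}^{\ell+1}\mathbb E|f_s(Y_{1:s-1})|^2\le\Lambda\log K$;
3. $\mathbb P(|\hat\phi(Y_{1:\ell})-\phi|>1/K)\le2(\log K)^{-1/4}$.

*Proof.* Choose $a\in(0,1/4]$ and $b\ge8$ such that
$$
\frac4{(1-8a^2)(1/2-2/b)}<\Lambda. \tag{11}
$$
Put $\Omega=13K$ and $\eta=(\log K)^{-1/4}$, and assume $\eta<1/2$. All frequencies will lie in $\mathbb N_\Omega$, and $a_s=a$ for $2\le s\le\ell$. They are chosen offline, by an analysis in which $\phi$ is uniform on $\mathbb T$.

*Step 1: generating a symbol.* Suppose the first $s$ symbols have been chosen. Let $\phi'$ be a conditionally independent copy of $\phi$ given $Y_{1:s}$, and let $\Delta=\phi'-\phi$. Define
$$
X_s(\omega)=\mathbb E[e^{\jmath\omega\phi}\mid Y_{1:s}],\qquad S_s(\omega)=\mathbb E|X_s(\omega)|^2=\mathbb E\cos(\omega\Delta).
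$$
The rotation $\phi\mapsto\phi+\alpha$, $Y_l\mapsto e^{\jmath\omega_l\alpha}Y_l$ preserves the model and multiplies $X_s(\omega)$ by $e^{\jmath\omega\alpha}$. The law of $e^{-\jmath\omega\phi}X_s(\omega)$ given $\phi$ therefore does not depend on $\phi$. Conditioning on $Y_{1:s}$ shows that its mean is $S_s(\omega)$. Hence
$$
f_{s+1}:=a_{s+1}\frac{X_s(\omega_{s+1})}{S_s(\omega_{s+1})} \tag{12}
$$
has property 1. For every $\phi$, its second moment is $a_{s+1}^2/S_s(\omega_{s+1})$.

*Step 2: four estimates.* The quantity $S_s(\omega)$ is nondecreasing in $s$, and $S_s(0)=1$. Also,
$$
1-S_s(1)\le\mathbb E|e^{\jmath\phi}-Y_1/b|^2=2/b^2 .
$$
It follows that
$$
|S_s(\omega)-S_s(\omega-1)|\le\mathbb E|e^{\jmath\Delta}-1|\le\sqrt{2(1-S_s(1))}\le2/b. \tag{13}
$$

Let $I_s=I(\phi;Y_{1:s})$ and $P_s=\sum_{l\le s}a_l^2$. If $a_{s+1}=a$, then
$$
I_{s+1}-I_s\ge\tfrac12a^2(1-8a^2)\big(1-S_s(\omega_{s+1})\big). \tag{14}
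$$
To see this, condition on $Y_{1:s}$ and view $\Xi=a(e^{\jmath\omega_{s+1}\phi}-X_s(\omega_{s+1}))$ as a centered vector of $\mathbb R^2$, with $|\Xi|\le2a$. By (F1), the information gained is $\frac12\mathbb E|\Xi|^2-\mathrm{KL}(\Xi+V\|V)$. Let $\Xi'$ be an independent copy of $\Xi$. Relative entropy is at most the $\chi^2$-divergence, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
$$
\mathrm{KL}(\Xi+V\|V)\le\mathbb Ee^{\langle\Xi,\Xi'\rangle}-1\le\mathbb E\langle\Xi,\Xi'\rangle^2\le4a^2\,\mathbb E|\Xi|^2 .
$$
Averaging over $Y_{1:s}$ proves (14).

Next, divide $\mathbb T$ into $H=\lceil\pi\Omega\sqrt{P_s}\rceil$ equal arcs. The index of the arc containing $\phi$ has entropy $\log H$. Given that index, apply (F1) with $\mathsf Q$ equal to the law of $Y_{1:s}$ at the midpoint of the arc. This gives
$$
I_s\le\log H+\tfrac12P_s(\pi\Omega/H)^2\le\log\Omega+\tfrac12\log P_s+2. \tag{15}
$$

Finally, $\Omega^{-1}\sum_{\omega=1}^\Omega\cos(\omega\Delta)\le\min\{1,\pi/(\Omega|\Delta|)\}$. Taking expectations shows that
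$$
\min_{\omega\in\mathbb N_\Omega}S_s(\omega)\ge1-\tau\quad\Longrightarrow\quad\mathbb P(|\Delta|>4\pi/\Omega)\le4\tau/3. \tag{16}
$$

*Step 3: the main phase.* As long as some $\omega\in\mathbb N_\Omega$ has $S_s(\omega)<1/2$, let $\omega_{s+1}$ be the smallest such frequency. By (13), $S_s(\omega_{s+1})\ge1/2-2/b$, so the new symbol has second moment at most $a^2/(1/2-2/b)$. By (14), it adds at least $a^2(1-8a^2)/4$ to the information.

Since $P_s=b^2+(s-1)a^2$, bound (15) forces this phase to stop, at an index $s_1$ with
$$
s_1a^2\le\Big(\frac4{1-8a^2}+o(1)\Big)\log K .
$$
By (11), the second moments in this phase sum to at most $\Lambda'\log K$ for a fixed $\Lambda'<\Lambda$ and all large $K$.

*Step 4: little information is missing.* At $s=s_1$, (16) gives $\mathbb P(|\Delta|\le4\pi/\Omega)\ge1/3$. If $\phi$ were independent of $(Y_{1:s_1},\phi')$, this probability would be $4/\Omega$. The log-likelihood ratio between the two situations is
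$$
\iota=-\log\int_{\mathbb T}\exp\Big(\langle V,\mu(\alpha)-\mu(\phi)\rangle-\tfrac12|\mu(\alpha)-\mu(\phi)|^2\Big)\frac{d\alpha}{2\pi},
$$
where $\mu(\alpha)=(a_le^{\jmath\omega_l\alpha})_{l\le s_1}$ and $V=V_{1:s_1}$ are viewed as real vectors. Changing measure on the event $\{e^\iota\le\Omega/24\}$ gives
$$
\frac13\le\mathbb P\Big(\iota>\log\frac\Omega{24}\Big)+\frac\Omega{24}\cdot\frac4\Omega .
$$
Thus $\iota>\log(\Omega/24)$ with probability at least $1/6$.

By rotation symmetry, the law of $\iota$ given $\phi$ does not depend on $\phi$. Moreover, $\iota$ is $2\sqrt{P_{s_1}}$-Lipschitz in $V$. By (F3) and Chebyshev's inequality,
$$
I_{s_1}=\mathbb E\iota\ge\log(\Omega/24)-\sqrt{24P_{s_1}}=\log\Omega-\mathcal O(\sqrt{\log K}). \tag{17}
$$

*Step 5: the final phase.* As long as some $\omega\in\mathbb N_\Omega$ has $S_s(\omega)<1-\eta$, let $\omega_{s+1}$ be such a frequency. Each new symbol has second moment at most $2a^2$, and adds at least $a^2\eta/4$ to the information. After $h$ such symbols, (15) and (17) give
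$$
ha^2\eta/4\le\mathcal O(\sqrt{\log K})+\tfrac12\log(P_{s_1}+ha^2).
$$
Hence this phase stops after $\mathcal O((\log K)^{3/4})$ symbols, at an index $\ell=\mathcal O(\log K)$.

Define $f_{\ell+1}$ by (12) with amplitude $\sqrt2$ and frequency $K$. Its second moment is at most $4$, and property 2 follows for large $K$. Also, $|f_s|\le\max\{4a,2\sqrt2\}\le3$ for every $s$.

Among the centers of the arcs of half-length $1/K$ with greatest posterior probability, let $\hat\phi$ be the first one counterclockwise from $\arg Y_1$. This estimator succeeds at least as often as $\phi'$. Since $4\pi/\Omega\le1/K$, (16) bounds its error probability by $4\eta/3$. It commutes with rotations, so this probability is the same for every $\phi$. This proves property 3. ∎

The next lemma compares the actual network with the ideal one. Consider consecutive slots $0,\dots,\ell+1$, and let $\mathcal F$ be generated by all noises before slot $0$. Put $\mu_0=\bar c_0$, and let $\mu_1,\dots,\mu_{\ell+1}$ be $\mathcal F$-measurable. Conditionally on $\mathcal F$, let $\mathsf P^i$ be the law of $Y^i_{0:\ell}$, and let $\mathsf Q$ be the law of $(\mu_s+V_s)_{0\le s\le\ell}$ with independent standard complex noises.

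**Lemma 6.** Suppose that in each slot $s\in\mathbb N_{\ell+1}$ every follower $i$ sends $f_s(Y^i_{0:s-1})$, where $|f_s|\le M$. Suppose also that $|\mathbb E_{\mathsf Q}f_s-\mu_s|\le M/\sqrt n$ for all these $s$ on an event $\mathcal A\in\mathcal F$. Then
$$
\mathbb E\big[\mathbf 1_{\mathcal A}|\bar c_{\ell+1}-\mu_{\ell+1}|^2\big]\le\frac{C^{\ell+1}}n,\qquad
\mathbb E\big[\mathbf 1_{\mathcal A}\mathrm{TV}(\mathsf P^i,\mathsf Q)\big]\le\frac{C^{\ell+1}}{\sqrt n},
$$
where $C$ depends only on $M$, the model and the pulse of Lemma 3.

*Proof.* Condition on $\mathcal F$. Define an ideal law under which the observations $y^i_t$ of the followers are independent Gaussians with covariance $W$. Their means are $Dm_t$, computed from (9) with $\mu_s$ in place of $\bar c_s$ and with $\nu=0$. Under this law, the sequences $Y^i_{0:\ell}$ are i.i.d. with law $\mathsf Q$.

Consider the relative entropy of the true law of all followers' observations in slots $0,\dots,s-1$ with respect to the ideal law. Let $H_s$ be its expectation on $\mathcal A$, so that $H_0=0$.

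By (3) and (4), $m_t$ is determined by $\mathcal F$ and the earlier observations of the followers. Given these, the $y^i_t$ are independent with law $\mathcal N(Dm_t,W)$. The chain rule, (8) and (9) give
$$
H_{s+1}\le H_s+n\,\mathbb E\big[\mathbf 1_{\mathcal A}|\bar c_s-\mu_s|^2\big]+C .
$$
The middle term is zero for $s=0$. For $s\ge1$, (F4) and the hypothesis bound it by $C(H_s+1)$. Hence $H_s+1\le C^s$, which proves the first claim.

The ideal law is a product over the followers, and the true law is exchangeable. The relative entropy for one follower is therefore at most $1/n$ times the total. Pinsker's and Jensen's inequalities give the second claim. ∎

The factor $C^{\ell+1}$ is a power of $K$, so a single code with $K\approx1/\delta$ would require $n$ to be a high power of $1/\delta$. To cover the whole range $n\delta^2\to\infty$, we use short codes in succession and restore the amplitude between them.

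**Lemma 7.** Let $r\ge0$ and $\Lambda>8$. If $\delta\to0$ and $n\delta^2\to\infty$, some strategy eventually reaches $\delta$-consensus with energy at most $(d\Lambda/\kappa'+o(1))L$. All followers use the same control law, their actions are bounded uniformly in $n$ and $\delta$, and $T=\mathcal O(\log n)$. If $E=0$, the state of the leader is not used.

*Proof.* Let $K_k=\lceil e^{k^5}\rceil$. Fix $k_0$ so large that Lemma 5 applies to every $K_k$ with $k\ge k_0$, and
$$
\sum_{k\ge k_0}2k^{-5/4}<\varepsilon/d. \tag{18}
$$
Put $\Pi_k=\prod_{l=k_0}^{k-1}K_l$, and let $k_1$ be the first $k$ with $\Pi_{k+1}\ge2/\delta$. Since $\log\Pi_k\sim k^6/6$,
$$
k_1=\mathcal O(L^{1/6}),\qquad\log K_{k_1}=\mathcal O(L^{5/6}),\qquad\log\Pi_{k_1+1}=L+o(L).
$$
Eventually $L\le\frac12\log n$, and so $K_{k_1}=n^{o(1)}$.

*The strategy.* Follower $i$ first sends $\theta^i$ and receives $Y^i$. It then sends $\sqrt{2e}\exp(\jmath\operatorname{Re}Y^i)$, whose ideal mean is $\sqrt2e^{\jmath\theta}$. This second slot is slot $0$ of stage $k_0$.

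Stage $k=k_0,\dots,k_1$ uses the code of Lemma 5 with $K=K_k$. In slot $1$, follower $i$ sends $b\psi(Y^i_0)$, where
$$
\psi(Y)=\sqrt{8e}\,Ye^{-|Y|^2/2}.
$$
In slots $s=2,\dots,\ell+1$, it sends $f_s(Y^i_{1:s-1})$. Slot $\ell+1$ serves as slot $0$ of the next stage. The follower records $\hat\phi^i_k=\hat\phi(Y^i_{1:\ell})$.

*Comparison with the ideal code.* Let $\zeta_k$ be the average symbol in slot $0$ of stage $k$, and let $\phi_k=\arg\zeta_k$. Define
$$
\zeta^*_{k_0}=\sqrt2e^{\jmath\theta},\qquad\zeta^*_{k+1}=\sqrt2e^{\jmath K_k\phi_k},\qquad
\mathcal A_k=\bigcap_{l=k_0}^k\big\{|\zeta_l-\zeta^*_l|\le n^{-1/4}\big\}.
$$
The event $\mathcal A_k$ is determined before stage $k$ begins. For fixed $\zeta$, a Gaussian integral gives
$$
\mathbb E\psi(\zeta+V)=h(|\zeta|)e^{\jmath\arg\zeta},\qquad h(\rho)=\sqrt{e/2}\,\rho\,e^{-\rho^2/4}.
$$
Here $h(\sqrt2)=1$ and $h'(\sqrt2)=0$. Consequently, $|h(|\zeta_k|)-1|\le C/\sqrt n$ on $\mathcal A_k$.

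Together with property 1 of Lemma 5, this verifies the hypothesis of Lemma 6 for stage $k$, with $\mu_s=a_se^{\jmath\omega_s\phi_k}$ for $s\ge1$ and with $M$ independent of $k$. Lemma 6 also applies to the two opening slots, with $\ell=0$. Therefore
$$
\mathbb E|\zeta_{k_0}-\zeta^*_{k_0}|^2\le\frac Cn,\qquad
\mathbb E\big[\mathbf 1_{\mathcal A_k}|\zeta_{k+1}-\zeta^*_{k+1}|^2\big]\le\frac{K_k^C}n. \tag{19}
$$
By Markov's inequality, $\mathbb P(\mathcal A_{k_1}^c)\le n^{-1/2+o(1)}$. By Lemma 6, in every stage the expected total variation distance between a follower's true and ideal observations is then also at most $n^{-1/2+o(1)}$.

*Energy.* There are $\mathcal O(L)$ slots, and all symbols are bounded. By property 2, the second moments of one follower's symbols sum to at most
$$
\Lambda\log\Pi_{k_1+1}+\mathcal O(k_1)+Ln^{-1/2+o(1)}=\Lambda L+o(L).
$$

*Accuracy.* On $\mathcal A_{k_1}$, the angles $\sigma_k=\arg(\zeta_k/\zeta^*_k)$ satisfy $|\sigma_k|\le|\zeta_k-\zeta^*_k|\le1$. Define real representatives $\Phi_k$ of the phases $\phi_k$ by
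$$
\Phi_{k_0}=\theta+\sigma_{k_0},\qquad\Phi_{k+1}=K_k\Phi_k+\sigma_{k+1}.
$$
Then $\Phi_{k_1}/\Pi_{k_1}-\theta=\sum_{k=k_0}^{k_1}\sigma_k/\Pi_k$. By (19),
$$
\mathbb E\Big[\mathbf 1_{\mathcal A_{k_1}}\Big|\frac{\Phi_{k_1}}{\Pi_{k_1}}-\theta\Big|\Big]\le\frac C{\sqrt n}\Big(1+\sum_{k\ge k_0}\frac{K_k^C}{\Pi_{k+1}}\Big)=o(\delta). \tag{20}
$$
The series converges because $\log K_k\sim k^5$ while $\log\Pi_{k+1}\sim k^6/6$.

Follower $i$ takes $\hat\Phi_{k_0}$ to be the representative of $\hat\phi^i_{k_0}$ nearest to $0$. It then takes $\hat\Phi_{k+1}$ to be the representative of $\hat\phi^i_{k+1}$ nearest to $K_k\hat\Phi_k$, and outputs $\hat\Phi_{k_1}/\Pi_{k_1}$.

Suppose that $\mathcal A_{k_1}$ occurs and that $|\hat\phi^i_k-\phi_k|\le1/K_k$ for all $k$. Then $|\hat\Phi_k-\Phi_k|\le1/K_k$ by induction. Indeed, at each step the reference point is within $2$ of $\Phi_k$. It is thus within $3<\pi$ of the correct representative, which is the one selected. The output is therefore within $1/\Pi_{k_1+1}\le\delta/2$ of $\Phi_{k_1}/\Pi_{k_1}$.

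By property 3 and (20), the error exceeds $\delta$ with probability at most $\sum_{k\ge k_0}2k^{-5/4}+o(1)$. By (18), this is eventually below $\varepsilon/d$. All bounds are uniform in $\mathbf x$, and repeating the procedure for the $d$ coordinates completes the proof. ∎

### D. Solution of Problem 1

**Theorem 1.** Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/2)$. Along any sequence with $\delta\to0$ and $n\delta^2\to\infty$,
$$
(1-\varepsilon)\underline\Lambda(r)\le\liminf\frac{\kappa\,\mathcal E(n,\delta,\varepsilon)}{d\log(1/\delta)}\le\limsup\frac{\kappa\,\mathcal E(n,\delta,\varepsilon)}{d\log(1/\delta)}\le\overline\Lambda(r).
$$
In particular, as $\varepsilon\to0$:

- for $r=0$, both limits tend to $8$;
- for $r\ge1$, both limits tend to $2+2/r$, and linear strategies approach this value;
- for $0<r<1$, the two bounds differ by a factor of at most $4/3$.

*Proof.* The lower bound is Lemma 2. For the upper bound, let $\kappa'\uparrow\kappa$, let $\Lambda\downarrow8$ in Lemma 7, and let $\beta\downarrow1$ in Lemma 4, where $(\beta^2-1)/\log\beta\to2$. The ratio $\overline\Lambda/\underline\Lambda$ equals $1+r$ on $[0,1/3]$ and $(1+r)^2/(4r)$ on $[1/3,1]$. Its maximum is $4/3$. ∎

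The next theorem shows that nonlinearity is necessary when $r=0$, and that the scale $n^{-1/2}$ is a real barrier.

**Theorem 2.** Let Assumptions 1 and 2 hold, and fix $\varepsilon\in(0,1/2)$. There is $c_0>0$ with the following properties.

(a) Let $r=0$, let $\delta$ be sufficiently small, and let $n\ge\delta^{-2}$. Every affine strategy that reaches $\delta$-consensus has worst-case energy at least $c_0\delta^{-2}$.

(b) Let $n$ be sufficiently large, and let $1/n\le\delta\le n^{-1/2}$. Then $\mathcal E(n,\delta,\varepsilon)\ge c_0/(n\delta^2)-1$.

*Proof.* Let $J$ be the worst-case energy of a strategy satisfying (2).

(a) We may assume $J\le n/(16\kappa)$, since otherwise the claim holds. All variables are affine in $\mathbf x$ and the noises, and $y^0=w^0$.

Let $U_i$ be the matrix through which $(R^{1/2}\bar u_t)_{t\le T}$ depends on $(W^{-1/2}w^i_t)_{t\le T}$. By independence, the squared Frobenius norms of the $U_i$ sum to at most $J$. Choose $i$ with $\|U_i\|^2\le1/(16\kappa)$. Let $\Gamma$ be the matrix through which $(W^{-1/2}Dm_t)_{t\le T}$ depends on the same noise. By (3),
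$$
\|\Gamma\|\le\sqrt\kappa\,\|U_i\|+C/n\le1/2 .
$$

The first coordinate of $\hat x^i$ equals $\sum_t\lambda_t^\top W^{-1/2}y^i_t$ plus an affine function of $(x^i_1,w^0)$, for some vector $\lambda$. It is Gaussian, with standard deviation at least $|\lambda+\Gamma^\top\lambda|\ge|\lambda|/2$. It lies within $\delta$ of its target with probability greater than $1/2$. Its mean is therefore within $\delta$ of the target, and its standard deviation is at most $2\delta$. Thus $|\lambda|\le4\delta$.

Starting from $\mathbf x=0$, change the first coordinate of every follower other than $i$ to $1$. The target moves by $(n-1)/n$, so the mean of the estimate moves by at least $1/2$. By (3) and the Cauchy–Schwarz inequality, it moves by at most $|\lambda|(C+2\sqrt{\kappa J})$. Hence $1/2\le4\delta(C+2\sqrt{\kappa J})$, which proves (a).

(b) Let $g=\lfloor n\delta\rfloor+1\le2n\delta$, and form $\lfloor n/g\rfloor\ge n/(2g)$ disjoint groups of $g$ followers. Give each group an independent random sign as the first coordinate of its initial states, and set all other entries of $\mathbf x$ to zero. Some group $\mathcal S$ satisfies
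$$
\sum_{j\in\mathcal S}\sum_t\mathbb E|u^j_t|_R^2\le2gJ .
$$

Apply Lemma 1 with $\mathcal C=\mathbb N_n\setminus\mathcal S$, $k=n-g$ and $\gamma=k/n$. The matrix $F-\frac knD=A+\frac gnD$ is uniformly stable for large $n$. Moreover, $|\tilde m_1|=g/n$, and the input $\frac1n\sum_{j\in\mathcal S}u^j_t$ has energy at most $2g^2J/n^2$. Hence
$$
I(\mathbf x;\hat x^i\mid\xi)\le Cn\delta^2(1+J),\qquad i\in\mathcal C .
$$
Given $\xi$, the two possible values of $\bar x_1$ are equally likely and $2g/n>2\delta$ apart. Thus $\hat x^i$ identifies the sign of $\mathcal S$ with error probability at most $\varepsilon$. By Fano's inequality, the left side is at least $\log2$ minus the binary entropy of $\varepsilon$, which is positive. ∎

The order in part (a) is attained by sending a large constant multiple of $\theta^i/\delta$ in a single slot.

**Corollary 1.** Consider a leaderless network satisfying Assumption 1, and let $\delta=n^{-\alpha}$. For $0<\alpha<1/2$, the followers reach $\delta$-consensus from any $\mathbf x\in[-1,1]^{dn}$, with no communication link, using energy
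$$
\big(8d\alpha/\kappa+o(1)\big)\log n .
$$
No strategy can reduce the leading constant below $1-\varepsilon$ times this value. For $1/2<\alpha\le1$, every strategy needs energy at least of order $n^{2\alpha-1}$.

## IV. NUMERICAL EXAMPLES

For scalar states and actions,
$$
\kappa=\frac{B^2D^2}{RW(1-|A+D|)^2},\qquad r=\frac{(D^0)^2W}{D^2W^0}.
$$
The figures below are evaluations of the asymptotic formulas, not simulations.

**Example 1.** Take $B=0.9$, $D=0.05$, $D^0=0.1$, $W=0.05$, $W^0=0.02$ and $R=100$, as in the first example of [1]. Take $A=0.9$ instead of $1$, so that Assumption 1 holds. Then $\kappa=0.162$ and $r=10$. Each decimal digit of the initial mean costs $2.2\log(10)/\kappa\approx31$ units of energy, and nonlinear strategies cannot improve this rate.

**Example 2.** Remove the leader, and with it all $n$ links. Each digit now costs $8\log(10)/\kappa\approx114$ units. With affine strategies, the energy for $k$ digits is instead of order $100^k$.

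## V. CONCLUSIONS

For stable linear networks with Gaussian noise, physical coupling alone allows a large population to learn its initial mean with energy logarithmic in the accuracy, as long as $n\delta^2\to\infty$. Without a leader, the minimum energy at small error probability is four times the Shannon limit, and affine strategies are exponentially worse. Under Assumption 2, the links from a leader reduce the first-order energy by a factor of at most four. When $r\ge1$, they also make linear strategies optimal to first order.

Two questions remain open. The first is the exact constant for $0<r<1$. The second is the leaderless problem under a mean-square criterion, where rare large errors matter and Lemma 7 does not apply.

## REFERENCES

[1] M. M. Baharloo, J. Arabneydi and A. G. Aghdam, "Near-optimal control strategy in leader-follower networks: A case study for linear quadratic mean-field teams," *Proc. IEEE Conference on Decision and Control*, 2018.

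[2] J. Arabneydi and A. G. Aghdam, "Deep structured teams with linear quadratic model: Partial equivariance and gauge transformation," arXiv:1912.03951.

[3] M. Huang and X. Yang, "Linear quadratic mean field social optimization: Asymptotic solvability and decentralized control," arXiv:2012.15468.

[4] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[5] P. Grover, S. Y. Park and A. Sahai, "Approximately optimal solutions to the finite-dimensional Witsenhausen counterexample," *IEEE Trans. Automatic Control*, vol. 58, 2013.

[6] W. S. Wong and J. Baillieul, "Control communication complexity of distributed actions," arXiv:1201.6527.

[7] G. Chen and D. Gündüz, "The control plant as a communication channel: Implicit communication for decentralized LQG control," arXiv:2605.01903.

[8] O. Ayaso, D. Shah and M. A. Dahleh, "Information theoretic bounds for distributed computation over networks of point-to-point channels," *IEEE Trans. Information Theory*, vol. 56, 2010.

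[9] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," arXiv:1509.00514.

[10] M. Nokleby, W. U. Bajwa, R. Calderbank and B. Aazhang, "Toward resource-optimal consensus over the wireless medium," arXiv:1208.3251.

[11] M. Amador and P.-O. Weill, "Learning from private and public observations of others' actions," *J. Economic Theory*, vol. 147, 2012.

[12] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback, Part I," *IEEE Trans. Information Theory*, vol. 12, 1966.

[13] Y. Wu, P. Minero and M. Wigger, "Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message," arXiv:1307.5549.

[14] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Information Theory*, vol. 36, 1990.

[15] V. A. Vaishampayan and S. I. R. Costa, "Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources," *IEEE Trans. Information Theory*, vol. 49, 2003.

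[16] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Information Theory*, vol. 51, 2005.

[17] P.-E. Jabin and Z. Wang, "Mean field limit and propagation of chaos for Vlasov systems with bounded forces," *J. Functional Analysis*, vol. 271, 2016.

[18] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[19] H. Nishimori, *Statistical Physics of Spin Glasses and Information Processing*. Oxford University Press, 2001.
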